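# An inexact secant method with optimal deterministic oracle complexity for nonlinear equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equality constrained problems with bounded, Lipschitz continuous second derivatives, a uniformly well conditioned constraint Jacobian and an objective that is bounded below. Let $r$ bound, in the trace norm, both the Lipschitz constant of the KKT matrix and the error of its initial approximation. One can always take $r=O(n)$, and for some problem classes $r$ is independent of the dimension. We give an inexact secant method that uses a fixed number of function values, Lagrangian gradients and KKT matrix-vector products per iteration. With a sufficiently large fixed penalty parameter, it finds an $\varepsilon$-KKT point in $O(\min\{r^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$ iterations. When the dimension is unrestricted, no deterministic method with the same information can improve this bound by more than a constant factor. If a limit point satisfies the second order sufficient conditions, the primal-dual iterates converge to it Q-superlinearly, with error $O((C/k)^k)$.

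**Keywords:** constrained optimization; inexact method; secant method; oracle complexity; superlinear convergence.

**AMS Classification:** 90C30, 90C53, 90C60, 65K05.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

with $c:\mathbb R^n\to\mathbb R^m$. Write $z=(x,\lambda)$, $\mathcal L(z)=f(x)+\lambda^Tc(x)$, $A=\nabla c$ and $W=\nabla^2_{xx}\mathcal L$. The KKT residual and the KKT matrix are

$$F(z)=\begin{pmatrix}\nabla_x\mathcal L(z)\\ c(x)\end{pmatrix},\qquad J(z)=\begin{pmatrix}W&A\\A^T&0\end{pmatrix}. \tag{1.2}$$

We call $z$ an $\varepsilon$-KKT point if $\|F(z)\|\le\varepsilon$. An *oracle call* takes $z$ and a vector $v$ and returns $f(x)$, $F(z)$ and $J(z)v$. With automatic differentiation, it costs a constant multiple of one evaluation of $f$ and $c$.

Fontecilla [9] analyzed secant methods for (1.1), and Byrd, Curtis and Nocedal [2] analyzed SQP methods with inexact steps. Wang, Cai and Zhu [21] combined the two ideas with a filter, aiming to reduce the cost of exact derivatives and exact solves. Their method still uses the exact Jacobian and its pseudo-inverse. Their theorems assume that the secant matrices are bounded and, for the local rate, satisfy a Dennis–Moré condition. Methods that also approximate the Jacobian were developed in [7, 10]. For linear constraints and a convex objective, explicit rates are given in [13].

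These works raise the question of how much efficiency is lost when exact derivative matrices are replaced by secant approximations. The best available answers concern unconstrained problems with a Lipschitz Hessian. Cubic regularization needs $O(\varepsilon^{-3/2})$ exact Hessians [17]. Methods using only gradients need $O(\varepsilon^{-7/4})$ evaluations [3, 14], and this order is optimal in high dimension [22]. Bounds that depend on the dimension include $O(n+n^{1/2}\varepsilon^{-3/2})$ for lazily recomputed Hessians [8] and $O(n^{1/4}\varepsilon^{-13/8})$ for a quasi-Newton method [12]. The best known one is $O(n+n^{1/3}\varepsilon^{-3/2})$, obtained up to logarithms in [1] and without them in [5]. Both of these methods recompute whole Hessians. Gains from spectral decay of the Hessian itself are studied in [15].

We show that the loss is determined by how fast $J$ varies in the trace norm. Under Assumptions G of Section 3, let $r$ bound this rate and the initial error. Then the deterministic oracle complexity of finding an $\varepsilon$-KKT point is

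$$\Theta\big(\min\{r^{1/3}\varepsilon^{-3/2},\ \varepsilon^{-7/4}\}\big). \tag{1.3}$$

The upper bound is attained by a secant method with a fixed number of calls per iteration, which is not told $r$ or $\varepsilon$. When $r$ is bounded, the method has the order $\varepsilon^{-3/2}$ of cubic regularization in any dimension. Since $r=O(n)$ is always admissible, it also extends the bound of [1, 5] to (1.1). The same method converges superlinearly, without any hypothesis on the matrices that it generates.

Both upper bounds come from one inequality, Lemma 3.2: a suitable secant update lowers the trace norm of the matrix error by at least the relative error along the trial direction. Thus a step either passes a residual test or pays for its failure. The lower bound comes from a binary tree of cutoff functions, which keeps the trace norm small along an arbitrarily long chain of variables.

Several ingredients are borrowed. The merit function is of the type introduced by Di Pillo and Grippo [6]. The update is a multiple secant PSB formula [20] on a particular subspace. Trace potentials for ordered matrices appear in [19]. The residual test is that of hybrid proximal extragradient methods [16], and learning from rejected steps is used in [11]. The averaged inertial iteration and its negative curvature exit follow ideas from [3, 14, 18].

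We count oracle calls only, and not the linear algebra with the stored secant matrix. The lower bound uses a large dimension, so it does not settle the question in [1] about fixed $n$. No numerical experiments are reported.

Section 2 describes the algorithm. Its global and local convergence are treated in Sections 3 and 4. The lower bound is proved in Section 5.

## 2 Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the trace norm, the sum of the singular values. Put $\ell=\nabla_x\mathcal L$, $w=A^T\ell$ and $C(x,y)=\sum_i y_i\nabla^2c_i(x)$. For a parameter $\rho\ge1$, the merit function is

$$\Phi(z)=\mathcal L(z)+\tfrac\rho2\|c(x)\|^2+\tfrac12\|w\|^2. \tag{2.1}$$

With $D=\operatorname{diag}(AA^T,\rho I)$, its gradient is

$$\nabla\Phi=\begin{pmatrix}\ell+\rho Ac+WAw+C(x,w)\ell\\ c+A^TAw\end{pmatrix}=F+JDF+\begin{pmatrix}C(x,w)\ell\\0\end{pmatrix}. \tag{2.2}$$

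As a model Hessian we use

$$H(z)=J+JDJ. \tag{2.3}$$

Products with $A$, $A^T$ and $W$ are blocks of products with $J$, and $C(x,w)=W(x,\lambda+w)-W(x,\lambda)$. Hence $\Phi(z)$, $\nabla\Phi(z)$ and $H(z)v$ each take a fixed number of oracle calls.

The method stores a symmetric approximation $K$ of $H(z)$. It starts from a symmetric guess $J_0$ for $J(z_0)$, which may be zero. The matrix $K_0$ is given by (2.3), with $J_0$ and its upper right block in place of $J$ and $A$.

To *update $K$ along* $u\ne0$, let $E=H(z)-K$, let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{u,Eu\}$, and set

$$K\leftarrow K+\Pi E+E\Pi-\Pi E\Pi. \tag{2.4}$$

This takes two products with $H(z)$, and the new matrix agrees with $H(z)$ on the range of $\Pi$.

The method also keeps a reference residual $\omega\le1$ and a number $M\ge1$. A step $s$ can be accepted for reducing the residual,

$$\|\nabla\Phi(z+s)\|\le\omega/2\quad\text{and}\quad\Phi(z+s)\le\Phi(z)+\omega^{3/2}, \tag{2.5a}$$

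or for reducing the merit function,

$$\Phi(z+s)\le\Phi(z)-\omega^{3/2}/(100M). \tag{2.5b}$$

The following search looks for such a step. For the current $z,\omega,M$, put

$$\Delta=\sqrt\omega/M,\qquad\gamma=M\sqrt\omega/4,\qquad\hat H=H(z)+\gamma I,$$

$$q(s)=\nabla\Phi(z)^Ts+\tfrac12s^TH(z)s,\qquad\hat q(s)=q(s)+\tfrac\gamma2\|s\|^2 .$$

**Procedure S**

S1. If $\|\nabla\Phi(z)\|>\sqrt\omega$, return $s=-(\omega/M)\nabla\Phi(z)/\|\nabla\Phi(z)\|$. Otherwise set $T=1$.

S2. Start an *attempt*: set $\alpha=T^2\gamma$, $d_0=p_0=0$ and $j=0$.

S3. Start a *pass*: set $b=\nabla\hat q(d_j+p_j)$ and $u=-b/\alpha$, and test

$$\|(\alpha I+\hat H)u+b\|\le\tfrac\alpha2\|u\|. \tag{2.6}$$

If (2.6) fails, replace $u$ by a vector satisfying

$$\|((\alpha+\gamma)I+K)u+b\|\le\tfrac\alpha4\|u\|, \tag{2.7}$$

and update $K$ along $u$.

S4. If (2.6) still fails, the pass is a *failure*. In that case, if it is the $T$-th failure of this attempt, double $T$ and go to S2; if not, go to S3.

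S5. Increase $j$ by one and set

$$v_j=p_{j-1}+u,\qquad d_j=d_{j-1}+v_j,\qquad p_j=p_{j-1}-\nabla\hat q(d_j)/\alpha .$$

Use the first of the following cases that applies. If none applies, go to S3.

(a) If $v_j^T\hat Hv_j<0$, set $e=v_j$.

(b) If $\|p_j\|>\Delta/(3T)$, set $e=d_j$.

(c) If $j=T$, set $e=(d_1+\dots+d_T)/T$.

S6. If $e^T\hat He<0$, return $s=\pm\Delta e/\|e\|$, with the sign chosen so that $\nabla\Phi(z)^Ts\le0$. Otherwise return the projection $s$ of $e$ onto the ball $\|s\|\le\Delta$.

The complete method alternates full secant steps with single passes of this search.

**Algorithm A**

1. Set $z=z_0=(x_0,0)$, $K=K_0$, $M=1$, $\omega=\min\{1,\|\nabla\Phi(z_0)\|\}$ and $k=0$.
2. If $\nabla\Phi(z)=0$, stop.
3. Find $s$ with $\|Ks+\nabla\Phi(z)\|\le\omega\|s\|$, and update $K$ along $s$. If $\|s\|\le\sqrt\omega$ and (2.5a) holds, go to Step 6.
4. Start Procedure S unless it is already in progress. Run it until it returns or completes one more pass. If it has not returned, go to Step 7.
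5. If the returned step $s$ satisfies neither (2.5a) nor (2.5b), double $M$ and go to Step 7.
6. Set $z\leftarrow z+s$ and discard any search in progress. If $\|\nabla\Phi(z)\|\le\omega/2$, set $\omega=\|\nabla\Phi(z)\|$.
7. Set $k\leftarrow k+1$ and go to Step 2.

We write $z_k,\omega_k,K_k$ for the values at the start of iteration $k$.

**Remark 1.** Each iteration uses a bounded number of oracle calls, and each accepted step has length at most $\sqrt\omega\le1$. The inequalities in Step 3 and (2.7) can always be satisfied: take the exact solution if the matrix is nonsingular, and a long null vector otherwise.

## 3 Global convergence

We work under the following hypotheses, in which $\kappa\ge1$, $r\ge1$ and $r_0\ge0$.

**Assumptions G.**

G1. $f$ and $c$ are twice continuously differentiable. The matrices $\nabla^2f(x)$ and $C(x,y)$, $\|y\|=1$, have norm at most $\kappa$ and are $\kappa$-Lipschitz in $x$ in the spectral norm.

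G2. For all $x$, the $m$ singular values of $A(x)$ lie in $[1/\kappa,\kappa]$.

G3. $f(x_0)-\inf f\le\kappa$ and $\|c(x_0)\|\le\kappa$.

G4. $\|J_0\|\le\kappa$, $\|J(z_0)-J_0\|_*\le r_0$, and for all $z,z'$,

$$\|J(z)-J(z')\|_*\le r(1+\|\lambda\|)\|z-z'\|.$$

**Remark 2.** G1 and G2 imply G4 with $J_0=0$ and $r=r_0=6\kappa n$. Much smaller values occur. Let $f$ be a known quadratic plus $\sum_j\tau_j\phi_j(a_j^Tx)$, and let $c$ be a known affine map plus $\sum_j\tau_j\tilde\phi_j(a_j^Tx)b_j$. Suppose that $a_j,b_j$ are unit vectors and that the first three derivatives of $\phi_j,\tilde\phi_j$ are bounded by one. Each $j$ contributes a matrix of rank at most two to $J$.

- If $\sum_j|\tau_j|\le1$, then $r$ and $r_0$ are absolute constants.
- If $\tau_j=1$ and $\{a_j\}$, $\{b_j\}$ are orthonormal, then $r=O(\sqrt n)$.

The method does not need to know these representations.

Let $\mathcal Z=\{z:\Phi(z)\le\Phi(z_0)+2\}$. Every step satisfying (2.5a) at least halves $\omega$. The increases of $\Phi$ therefore sum to less than 2, and all iterates lie in $\mathcal Z$.

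**Lemma 3.1.** Suppose Assumptions G hold and $\rho\ge\rho_0$, where $\rho_0$ depends only on $\kappa$. There is $L=L(\kappa,\rho)\ge1$ such that $\|H(z_0)-K_0\|_*\le Lr_0$ and, for $z\in\mathcal Z$ and $\|s\|\le1$,

$$\Phi(z_0)-\Phi(z),\ \|\nabla\Phi(z)\|,\ \|H(z)\|\le L,\qquad\|F(z)\|\le L\|\nabla\Phi(z)\|, \tag{3.1}$$

$$\|\nabla\Phi(z+s)-\nabla q(s)\|\le L(\|s\|+\|\nabla\Phi(z)\|)\|s\|, \tag{3.2}$$

$$|\Phi(z+s)-\Phi(z)-q(s)|\le L(\|s\|+\|\nabla\Phi(z)\|)\|s\|^2, \tag{3.3}$$

$$\|H(z+s)-H(z)\|\le L\|s\|,\qquad\|H(z+s)-H(z)\|_*\le Lr\|s\|. \tag{3.4}$$

*Proof.* Here $C$ denotes constants depending only on $\kappa$. Put $\bar f=f-\inf f$. By G1, $\|\nabla f\|^2\le2\kappa\bar f$. Since $w=A^T\nabla f+A^TA\lambda$, G2 gives $\|\lambda\|^2\le C(\|w\|^2+\bar f)$. Using $\lambda^Tc\ge-\|\lambda\|^2/\rho-\rho\|c\|^2/4$, we get for large $\rho$

$$\Phi-\inf f\ge\tfrac14(\bar f+\rho\|c\|^2+\|w\|^2).$$

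Also $\Phi(z_0)-\inf f\le C\rho$. Thus on $\mathcal Z$,

$$\|c\|\le C,\qquad\|\lambda\|,\ \|\ell\|,\ \|W\|\le C\sqrt\rho. \tag{3.5}$$

This gives the first three bounds in (3.1).

The second block of (2.2) gives $\|w\|\le C(\|\nabla\Phi\|+\|c\|)$. Multiplying the first block by $A^T$ gives

$$\rho\|c\|\le C\|\nabla\Phi\|+C\sqrt\rho\,\|w\|\le C\sqrt\rho\,(\|\nabla\Phi\|+\|c\|).$$

For large $\rho$ it follows that $\|c\|\le\|\nabla\Phi\|$ and $\|w\|\le C\|\nabla\Phi\|$. The first block then gives $\|\ell\|\le C\rho\|\nabla\Phi\|$, which completes (3.1).

On the unit ball about $z$, the maps $F,J,D$ are bounded and Lipschitz, with constants depending on $\kappa$ and $\rho$. Hence

$$F(z+s)-F(z)=Js+O(\|s\|^2),$$

$$(JDF)(z+s)-(JDF)(z)=JDJs+O((\|s\|+\|F(z)\|)\|s\|).$$

The last term in (2.2) is quadratic in $\ell$ with bounded Lipschitz coefficients, so its increment is $O((\|s\|+\|F(z)\|)\|s\|)$. With (3.1) this proves (3.2), and integration gives (3.3).

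Finally, $H$ is a polynomial in $J$ and its blocks. Passing to a block does not increase either norm, and $\|XYZ\|_*\le\|X\|\|Y\|_*\|Z\|$. Changing one factor at a time proves (3.4) and the bound for $K_0$. $\square$

From now on $\rho\ge\rho_0$ is fixed. The next lemma is the basis of both the global and the local analysis.

**Lemma 3.2.** An update along $u$ decreases $\|H(z)-K\|_*$ by at least $\theta:=\|Eu\|/\|u\|$. Consequently, under Assumptions G, over any stretch of the run that begins at iteration $k$,

$$\sum_{\text{updates}}\theta\ \le\ \|H(z_k)-K_k\|_*+Lr\sum_{\text{accepted steps}}\|s\|. \tag{3.6}$$

*Proof.* The error after (2.4) is $E_+=(I-\Pi)E(I-\Pi)$. The matrix $R=2\Pi-I$ is orthogonal, and $\frac12(E+RER)=\Pi E\Pi+E_+$ is block diagonal. Therefore

$$\|\Pi E\Pi\|_*+\|E_+\|_*\le\|E\|_* .$$

Both $u$ and $Eu$ lie in the range of $\Pi$. So $\Pi E\Pi u=Eu$, and $\|\Pi E\Pi\|_*\ge\theta$. By (3.4), a step $s$ raises the error by at most $Lr\|s\|$. Summing gives (3.6). $\square$

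**Remark 3.** The second direction $Eu$ is needed. For $E=\begin{pmatrix}0&\theta\\\theta&1\end{pmatrix}$ and $u=(1,0)^T$, the ordinary PSB update lowers the trace norm by only $\sqrt{1+4\theta^2}-1\le2\theta^2$.

We next show that the search produces a useful step, however $K$ changes between passes.

**Lemma 3.3.** A step returned in S6 has $\|s\|\le\Delta$ and satisfies either

$$q(s)\le-\omega\Delta/72 \tag{3.7a}$$

or

$$\|\nabla q(s)\|\le\omega/3\quad\text{and}\quad q(s)\le\omega\Delta/12. \tag{3.7b}$$

*Proof.* Note that $\gamma\Delta=\omega/4$. If $e^T\hat He<0$, then $q(s)\le-\gamma\Delta^2/2$ and (3.7a) holds. Suppose $e^T\hat He\ge0$. Then case (a) did not occur, so $v_j^T\hat Hv_j\ge0$ throughout the last attempt, and

$$\hat q(d_j)-\hat q(d_{j-1})\le\nabla\hat q(d_j)^Tv_j .$$

Since $\nabla\hat q(d_j)=b+\hat Hu$, the test (2.6) says that

$$\|p_j-v_j\|\le\tfrac12\|v_j-p_{j-1}\|. \tag{3.8}$$

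Hence

$$\tfrac\alpha2(\|p_j\|^2-\|p_{j-1}\|^2)=\alpha(p_j-p_{j-1})^Tv_j+\tfrac\alpha2(\|p_j-v_j\|^2-\|p_{j-1}-v_j\|^2)\le-\nabla\hat q(d_j)^Tv_j .$$

Also (3.8) gives $\|v_j\|\le2\|p_j\|+\|p_{j-1}\|$. Summing these inequalities, we obtain

$$\hat q(d_j)\le-\tfrac\alpha2\|p_j\|^2,\qquad\|d_j\|\le3T\max_{i\le j}\|p_i\|. \tag{3.9}$$

Put $P=\Delta/(3T)$. In case (b), $\|p_j\|>P$ is the largest of the $\|p_i\|$. So $s=td_j$ with $P/\|p_j\|\le t\le1$. Since $d_j^T\hat Hd_j\ge0$,

$$q(s)\le\hat q(s)\le t\,\hat q(d_j)\le-\tfrac\alpha2P^2=-\omega\Delta/72 .$$

In case (c), all $\|p_i\|\le P$, so $s=e$ by (3.9). The map $\nabla\hat q$ is affine, so $\nabla\hat q(s)=-\alpha p_T/T$, whose norm is at most $\omega/12$. Thus $\|\nabla q(s)\|\le\omega/12+\gamma\Delta=\omega/3$, and

$$q(s)\le\hat q(s)=s^T\nabla\hat q(s)-\tfrac12s^T\hat Hs\le\omega\Delta/12. \qquad\square$$

**Lemma 3.4.** Suppose Assumptions G hold. Then $M\le1200L^2$ at all iterations.

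*Proof.* We show that every returned step is accepted once $M\ge600L^2$. For a step from S1, (3.1) and (3.3) give

$$\Phi(z+s)-\Phi(z)\le-\sqrt\omega\,\|s\|+3L^2\|s\|^2\le-\omega^{3/2}/(2M).$$

For a step from S6 we have $\|\nabla\Phi(z)\|\le\sqrt\omega$. The right sides of (3.2) and (3.3) are then at most $\omega/300$ and $\omega\Delta/300$. Since $\omega\Delta=\omega^{3/2}/M$, (3.7a) implies (2.5b), and (3.7b) implies (2.5a). $\square$

**Theorem 3.1.** Suppose Assumptions G hold and $\rho\ge\rho_0(\kappa)$. For every $\varepsilon\in(0,1)$, Algorithm A reaches an $\varepsilon$-KKT point within

$$C\min\big\{r^{1/3}\varepsilon^{-3/2}+r_0^{1/3}\varepsilon^{-7/6},\ \ \varepsilon^{-7/4}\big\}$$

iterations and oracle calls, where $C$ depends only on $\kappa$ and $\rho$.

*Proof.* The first time that $\omega\le\varepsilon/L$, we have $\omega=\|\nabla\Phi(z)\|$, and so $\|F(z)\|\le\varepsilon$. It suffices to bound the length of any initial stretch in which $\omega>\varepsilon/L$.

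Such a stretch has at most $1+\log_2(L/\varepsilon)$ steps satisfying (2.5a), and their total length is at most 4. By (3.1) and Lemma 3.4, the other accepted steps satisfy $\sum\omega^{3/2}\le C$. So there are at most $C\varepsilon^{-3/2}$ of them, and their total length is at most $\sum\omega^{1/2}\le C/\varepsilon$. Lemma 3.2 gives

$$\sum\theta\le C(r_0+r/\varepsilon). \tag{3.10}$$

Every search except possibly the last ends with an accepted step or a doubling of $M$. Hence the number of searches is $N\le C\varepsilon^{-3/2}$.

Let $T_i$ be the last value of $T$ in search $i$, with $T_i=1$ if it returns in S1. An attempt has fewer than $2T$ passes, so search $i$ occupies at most $4T_i$ iterations.

In a failure, (2.7) holds and (2.6) does not, so the update has $\theta>\alpha/4=T^2\gamma/4$. If $T_i>1$, the attempt with parameter $T_i/2$ had $T_i/2$ failures. It therefore contributed at least $T_i^3\gamma/32$ to (3.10). Since $\gamma\ge\frac14\sqrt{\varepsilon/L}$,

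$$\sum_iT_i^3\le N+C(r_0+r/\varepsilon)\varepsilon^{-1/2}.$$

By Hölder's inequality,

$$\sum_iT_i\le N^{2/3}\Big(\sum_iT_i^3\Big)^{1/3}\le C\big(r^{1/3}\varepsilon^{-3/2}+r_0^{1/3}\varepsilon^{-7/6}\big).$$

For the other bound, note that $u=-b/\alpha$ satisfies (2.6) whenever $\alpha\ge2(L+\gamma)$. So no failure occurs once $T^2\ge2+2L/\gamma$. Thus $T_i\le C\varepsilon^{-1/4}$ and $\sum_iT_i\le C\varepsilon^{-7/4}$.

Every iteration either belongs to a search or takes a step satisfying (2.5a), so the proof is complete. $\square$

## 4 Local convergence

We now consider an infinite run. The proof of Theorem 3.1 shows that $\omega_k\to0$.

**Assumption L.** Assumptions G hold, and $\{z_k\}$ has a limit point $z^*$ such that $F(z^*)=0$ and $W(z^*)$ is positive definite on the null space of $A(x^*)^T$.

**Lemma 4.1.** Suppose Assumption L holds. If $\rho_0(\kappa)$ is chosen large enough, then $H(z^*)$ is positive definite.

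*Proof.* For $s=(d,\mu)$ put $a=A^Td$, $b=A^T(Wd+A\mu)$, $v=A(A^TA)^{-1}a$ and $t=d-v$. Then $A^Tt=0$ and $\mu^Ta=b^T(A^TA)^{-1}a-v^TWd$. Since $z^*\in\mathcal Z$, (3.5) applies, and

$$\begin{aligned}s^TH(z^*)s&=d^TWd+2\mu^Ta+\rho\|a\|^2+\|b\|^2\\&=t^TWt-v^TWv+2b^T(A^TA)^{-1}a+\rho\|a\|^2+\|b\|^2\\&\ge t^TWt+(\rho-C\sqrt\rho)\|a\|^2+\tfrac12\|b\|^2,\end{aligned}$$

where $C$ depends only on $\kappa$. For large $\rho$ this is positive unless $t,a,b$ all vanish, and then $s=0$. $\square$

Let $\sigma$ be the least eigenvalue of $H(z^*)$ and put $\delta_0=\sigma/(4L)$. Applying Lemma 3.1 at $z^*$ shows that, for $\|z-z^*\|\le\delta_0$,

$$\begin{gathered}H(z)\succeq\tfrac\sigma2I,\qquad\tfrac\sigma2\|z-z^*\|\le\|\nabla\Phi(z)\|\le2L\|z-z^*\|,\\ \tfrac\sigma4\|z-z^*\|^2\le\Phi(z)-\Phi(z^*)\le L\|z-z^*\|^2 .\end{gathered} \tag{4.1}$$

Let $\delta_1>0$ be sufficiently small in terms of $L$ and $\sigma$. Call iteration $k$ *settled* if $\|z_k-z^*\|\le\delta_0/2$ and $\omega_k=\|\nabla\Phi(z_k)\|\le\delta_1$.

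**Lemma 4.2.** Suppose Assumption L holds. Some iteration is settled, and so is every later one.

*Proof.* Choose $k$ with $\omega_k\le\delta_1$, $\|z_k-z^*\|\le\delta_0/2$ and $\Phi(z_k)<\Phi(z^*)+\sigma\delta_0^2/16$. All later steps have length at most $\sqrt{\delta_1}\le\delta_0/2$. As long as $\omega$ is unchanged, $\Phi$ does not increase, so (4.1) keeps the iterates within $\delta_0/2$ of $z^*$. The next step that changes $\omega$ therefore ends within $\delta_0$ of $z^*$, at a point with $\|\nabla\Phi\|\le\delta_1/2$. By (4.1) that point is within $\delta_1/\sigma\le\delta_0/2$ of $z^*$, so the next iteration is settled.

At a settled iteration,

$$\Phi(z_k)-\Phi(z^*)\le4L\omega_k^2/\sigma^2<\omega_k^{3/2}/(100M),$$

by Lemma 3.4. So (2.5b) is impossible. Either $z$ is unchanged or (2.5a) holds, and in both cases the next iteration is settled. $\square$

**Theorem 4.1.** Suppose Assumption L holds and $\rho\ge\rho_0(\kappa)$. Then the full secant step of Step 3 is accepted at all sufficiently large iterations, and $z_k\to z^*$ Q-superlinearly. Moreover, let $k_0$ be settled and put $S=\|H(z_{k_0})-K_{k_0}\|_*+r\|z_{k_0}-z^*\|$. Then

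$$\|z_{k_0+j}-z^*\|\le C_*\Big(\frac{C_*S}{j}\Big)^{j}\|z_{k_0}-z^*\|\qquad(j\ge1), \tag{4.2}$$

where $C_*$ depends only on $\kappa$, $\rho$ and $\sigma$.

*Proof.* For $k\ge k_0$, let $s$ be the vector in Step 3 and let $\theta_k$ be the quantity $\theta$ of its update. Then

$$\|\nabla\Phi(z_k)+H(z_k)s\|\le(\theta_k+\omega_k)\|s\|.$$

Suppose $\theta_k\le\sigma/32$. Then (4.1) gives $\|s\|\le4\omega_k/\sigma\le\sqrt{\omega_k}$. By (3.2) and (3.3),

$$\|\nabla\Phi(z_k+s)\|\le\tfrac4\sigma(\theta_k+C_*\omega_k)\omega_k\le\tfrac12\omega_k,\qquad\Phi(z_k+s)-\Phi(z_k)\le C_*\omega_k^2\le\omega_k^{3/2}.$$

So the step is accepted, and $\omega_{k+1}/\omega_k\le C_*(\theta_k+\omega_k)$. If instead $\theta_k>\sigma/32$, then $\omega_{k+1}/\omega_k\le1\le32\theta_k/\sigma$.

Every accepted step from $k_0$ on at least halves $\omega$. Hence, by (4.1), both $\sum\omega_k$ and $\sum\|s\|$, taken over these steps, are at most $C_*\|z_{k_0}-z^*\|$. With (3.6) this gives

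$$\sum_{k\ge k_0}\theta_k\le C_*S,\qquad\sum_{k\ge k_0}\omega_{k+1}/\omega_k\le C_*S .$$

Thus $\theta_k\to0$ and $\omega_{k+1}/\omega_k\to0$. By (4.1), $\omega_k$ is comparable to $\|z_k-z^*\|$, which proves the first two assertions. The arithmetic-geometric mean inequality, applied to the first $j$ ratios, gives (4.2). $\square$

## 5 Lower bound

We now show that Theorem 3.1 is sharp. As in [4], we build a function whose variables can be discovered only one at a time. As in [22], it contains a cascade of ill-conditioned quadratics. To control the trace norm, we place short cascades at the leaves of a binary tree and switch on at most one leaf at any point. In this section $C$ denotes absolute constants.

Fix smooth nondecreasing functions $\chi,\varphi,\zeta$ with the following properties.

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
- $\varphi\ge0$, $\varphi'\ge10$ on $[-6,6]$, and $\varphi'=0$ outside $[-7,7]$.
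- $\zeta(t)=t$ on $[0,1]$, and $\zeta$ is constant on $[2,\infty)$.

Let $T\ge1$ be an integer. Put $\nu_i=2^{2i/5}T^2$, $\iota_0=1$ and $\iota_i=\nu_i$ for $i\ge1$, and define

$$S_i(t)=\frac{7\nu_i}{T^2}\int_{-\infty}^t\chi(2|\tau|/\iota_i-1)\,\chi(6-|\tau|/\nu_i)\,d\tau .$$

A *link* is a vector $y=(y_0,\dots,y_{T+1})$. Let $\hat y$ be $y$ with its first and last entries divided by $\sqrt T$, and set

$$Q(y)=18T^2\sum_{j=0}^T(\hat y_{j+1}-\hat y_j)^2=\tfrac12y^TBy .$$

Then $\|B\|\le144T^2$, and $B$ annihilates $\bar y=(1,T^{-1/2},\dots,T^{-1/2},1)$. The Cauchy–Schwarz inequality gives $y^TBy\ge9\|y-y_0\bar y\|^2$. So all other eigenvalues of $B$ are at least 9, and

$$\|(I+B)^{-1}-\bar y\bar y^T/3\|\le1/10. \tag{5.1}$$

A *block of height 0*, or leaf, consists of $T^2$ links $y^1,\dots,y^{T^2}$ followed by one variable $t$, called a *key*. Let $b_l$ and $a_l$ be the first and last entries of $y^l$, and put $a_0=1$ and $b_{T^2+1}=t$. With a large absolute constant $C_1$ and $V=C_1T^6$, define

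$$g_0=V\zeta\Big(\sum_lQ(y^l)/V\Big)-\sum_{l=1}^{T^2+1}\chi(a_{l-1})\varphi(b_l)-C_1T^2 .$$

A *block of height $i\ge1$* consists of two blocks $x',x''$ of height $i-1$, with last keys $t',t''$, followed by a new key $t$. Define

$$g_i=\psi_{i-1}(x')+\chi\Big(\frac{t'}{\nu_{i-1}}-4\Big)\Big[\psi_{i-1}(x'')-\frac{\nu_i^2}{T^2}\,\chi\Big(\frac{t''}{\nu_{i-1}}-4\Big)\varphi\Big(\frac t{\nu_i}\Big)\Big].$$

Here, for every $i\ge0$ and with $D_i=-\inf g_i$, the function of a block of height $i$ is

$$\psi_i=\big(1-\chi(t/\nu_i-2)\big)(g_i+D_i)-D_i-S_i(t). \tag{5.2}$$

When $t\ge3\nu_i$, the function $\psi_i$ depends on $t$ alone. We measure matrices in the norm $|X|=\max\{\|X\|,\|X\|_*/T^3\}$.

**Lemma 5.1.**

(i) For $j\ge2$, the $j$-th partial derivative of $\psi_i$ vanishes whenever all variables from the $(j-1)$-st onward are zero.

(ii) $\psi_i(0)\le0$ and $\psi_i\ge-C2^iT^2$.

(iii) $|\nabla^2\psi_i|\le C(T^2+2^{i/5})$ and $|\nabla^2\psi_i(0)|\le CT^2$. Moreover, $\nabla^2\psi_i$ is $C$-Lipschitz in the norm $|\cdot|$.

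*Proof.* Part (i) follows by induction, because $B$ is tridiagonal and $\chi(0)=\chi'(0)=S_i'(0)=0$.

Induction also gives $g_i(0)\le0$, so $D_i\ge0$ and $\psi_i(0)\le0$. We have $D_0\le CT^2$, $0\le S_i\le C2^{4i/5}T^2$ and $D_i\le2D_{i-1}+C2^{4i/5}T^2$. This proves (ii).

For (iii), let $m_k(i)$, $0\le k\le3$, be the supremum of the size of the $k$-th derivative of $\psi_i$. We use $|\cdot|$ for the Hessian and for its derivatives in unit directions. Whenever $\psi_{i-1}(x'')$ enters $g_i$ with nonzero weight, $\psi_{i-1}(x')\le0$. Hence $\psi_i\le CT^6$, and $m_0(i)\le C(T^6+2^iT^2)$.

A leaf has $O(T^3)$ variables, so $|X|\le C\|X\|$ for matrices in these variables. Where $\sum Q\le2V$, the gradient of $\sum Q$ is $O(T^4)$, and its Hessian is always $O(T^2)$. Each variable occurs in at most one term $\chi\varphi$. The chain rule gives $m_k(0)\le CT^{6-2k}$.

Let $i\ge1$. On each of the open sets $\{t'<4\nu_{i-1}\}$ and $\{t'>3\nu_{i-1}\}$, the function $\psi_i$ is a sum of two terms:

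- one copy of $\psi_{i-1}$, multiplied by a function of $t,t'$ with values in $[0,1]$ and $k$-th derivatives $O(\nu_i^{-k})$;
- a function of $t,t',t''$ with $k$-th derivatives $O(2^iT^2\nu_i^{-k})$.

In the product rule, every matrix term is either a multiple of a derivative of $\psi_{i-1}$ or has bounded rank. Therefore, for $k=1,2,3$,

$$m_k(i)\le m_k(i-1)+C\sum_{j<k}m_j(i-1)\nu_i^{j-k}+C2^iT^2\nu_i^{-k}.$$

Summing geometric series gives first $m_1(i)\le C(T^4+2^{3i/5})$ and then $m_2(i)\le C(T^2+2^{i/5})$. It follows that $m_3(i)\le m_3(i-1)+C2^{-i/5}$, so $m_3(i)\le C$. Near the origin, $\psi_i$ differs from the function of its first leaf by a constant, which gives the bound at 0. $\square$

For a block of height $h$, define

$$\Psi=\psi_h+\tfrac12\|\text{link variables}\|^2+\tfrac1{2T^2}\|\text{keys}\|^2 . \tag{5.3}$$

**Lemma 5.2.** At every point with $\|\nabla\Psi\|\le1$, the last variable exceeds $5\nu_h$.

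*Proof.* We first show that the function of every sub-block is nonpositive at such a point. The link variables $y$ of one leaf enter $\Psi$ through $\frac12\|y\|^2+\beta g_0$, where $\beta\in[0,1]$ depends only on keys. Put $\bar Q=\sum_lQ(y^l)$. The terms $\chi\varphi$ have total gradient $O(T)$. Taking the inner product of $\nabla_y\Psi$ with $y$ gives

$$\|y\|^2+2\beta\zeta'(\bar Q/V)\bar Q\le(1+C\beta T)\|y\|,$$

with $C$ independent of $C_1$. Hence $\|y\|\le1+C\beta T$ and $\bar Q\le CT^4<V$, so $\zeta'=1$. Thus

$$\bar Q\le(1+C\beta T)^2\min\{72T^2,\ 1/(2\beta)\}.$$

Considering $\beta\le1/T$ and $\beta>1/T$ separately gives $\bar Q\le C_1T^2$, if $C_1$ is large. So $g_0\le0$ in every leaf, and by induction every $\psi_i\le0$.

Call a sub-block of height $i$ *active* if, at this point, the partial derivatives of $\psi_h$ in its variables equal those of its own function $\psi_i$, except that the derivative in its last key may be smaller. The whole block is active. We prove by induction on $i$ that the last key $t$ of an active block exceeds $5\nu_i$.

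By (5.2), $\partial_t\Psi\le t/T^2-S_i'(t)$. This is at most $-2$ if $\iota_i\le|t|\le5\nu_i$ or $t<-5\nu_i$. It remains to exclude $|t|<\iota_i$. In that range the cutoff $\chi(t/\nu_i-2)$ vanishes.

Let $i=0$. Each link then satisfies

$$(I+B)y^l=Pe_0+P'e_{T+1}+\xi,\qquad\|\xi\|\le1,$$

where $e_j$ are coordinate vectors, $P=\chi(a_{l-1})\varphi'(b_l)\ge0$ and $P'=\chi'(a_l)\varphi(b_{l+1})\ge0$. By (5.1), both $a_l$ and $b_l$ lie in

$$\big[(P+P')/5-1,\ (P+P')/2+1\big].$$

Suppose $a_{l-1}\ge1$ and $a_l<1$. Then $P+P'<10$, so $|b_l|\le6$, and hence $P\ge10$, a contradiction. Therefore all $a_l\ge1$. This gives $\partial_t\Psi\le1-\varphi'(t)\le-9$, which is impossible.

Let $i\ge1$. The bracket in $g_i$ is nonpositive, so $x'$ is active and $t'>5\nu_{i-1}$. Then $x''$ is active, so $t''>5\nu_{i-1}$. Both cutoffs in $g_i$ now equal one, and

$$\partial_t\Psi\le\frac{\nu_i}{T^2}\big(1-\varphi'(t/\nu_i)\big)\le-9,$$

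which is again impossible. $\square$

**Theorem 5.1.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\kappa\ge2$, $r\ge1$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$. Consider any deterministic method that is given $J_0$ and makes at most

$$c_0\min\{r^{1/3}\varepsilon^{-3/2},\ \varepsilon^{-7/4}\}$$

oracle calls. Then, in some dimension $n$, there is a problem with $m$ linear constraints, satisfying Assumptions G with $r_0=r$, on which the output of the method is not an $\varepsilon$-KKT point.

*Proof.* Let $C_2$ be a large absolute constant, and put $\varepsilon_0=1/C_2$ and $\delta=\sqrt{C_2\varepsilon}\le1$. Set $T=\lfloor\min\{r^{1/3},\delta^{-1/2}\}\rfloor$, and choose $h\ge0$ with $2^h\le\delta^{-3}T^{-2}<2^{h+1}$. A block of height $h$ has $N\ge2^hT^3\ge T/(2\delta^3)$ variables, and $N\ge4$.

Write $x=(x^0,x^1,x^2)\in\mathbb R^m\times\mathbb R^{3N}\times\mathbb R^{3N}$. Let $U$ have $N$ orthonormal columns. Those for link variables lie in the $x^1$-space, and those for keys lie in the $x^2$-space. Take $x_0=0$, $c(x)=x^0$ and

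$$f(x)=\frac{\delta^3}{C_2}\psi_h(U^Tx/\delta)+\frac{\delta}{2C_2}\Big(\|x^1\|^2+\frac{\|x^2\|^2}{T^2}\Big).$$

Let $J_0$ be the KKT matrix of the problem without the term $\psi_h$. It does not depend on $U$, and $\|J_0\|\le2$.

We have $\delta T^2\le1$ and $\delta2^{h/5}\le1$. For large $C_2$, Lemma 5.1 shows that $\nabla^2f$ has norm at most one and is 1-Lipschitz in the spectral norm, and that $f(0)-\inf f\le1$. It also shows that $\nabla^2f$ is $T^3$-Lipschitz in the trace norm, and that

$$\|J(z_0)-J_0\|_*\le\delta T^5\le T^3\le r .$$

So Assumptions G hold. At an $\varepsilon$-KKT point, $\|\nabla\Psi(U^Tx/\delta)\|=\|U^T\nabla f(x)\|/\varepsilon\le1$. By Lemma 5.2, $x$ is then not orthogonal to the last column of $U$.

We choose $U$ as the method runs. At call $j\le N-1$, choose column $j$ in the appropriate space, orthogonal to the earlier columns and to the $x$-parts of all points and directions submitted so far. All later columns will be chosen orthogonal to these vectors too. The dimension $3N$ leaves room for this.

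The point and direction in call $j$ then have zero components along columns $j,\dots,N$. By Lemma 5.1(i), the gradient of $\psi_h$ involves only the first $j$ columns. Differentiating that statement within the span of the first $j-1$ variables shows the same for the Hessian-vector product. So each answer is determined by columns already chosen.

If the method stops after at most $N-1$ calls, choose the remaining columns orthogonal to its output as well. The output is then not an $\varepsilon$-KKT point. Since $N-1\ge T/(4\delta^3)$, the theorem follows. $\square$

For fixed $\kappa\ge2$ and $r_0=r$, Theorems 3.1 and 5.1 together give (1.3).
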